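\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\op}{\mathrm{op}}

\title{Source-Optimal ReLU Networks Can Memorize Instead of Transferring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that tuning a feature-learning network for its source task can make fine-tuning fail outright. The setting is L2-SP transfer in two-layer ReLU networks with $p$-dimensional Gaussian inputs, where the source task has features of strength $j^{-\gamma}$ and the target task alters one of them. For $1/2<\gamma<1$, every sufficiently accurate balanced checkpoint with squared norm $O(p)$, however it was trained, memorizes the target sample and misses the altered feature. Its target risk stays bounded away from zero for every fine-tuning penalty, although training from scratch is consistent. Stronger source weight decay restores consistency. This holds for every task alignment, so the under-regularization phase of ridge regression disappears. For $\gamma\ge1$ the source-optimal checkpoint transfers consistently. For noiseless targets and mild shifts we also find the exact exponent of the transfer risk along the weight decay path. With $n_1$ target samples and enough source data, the transfer-optimal weight decay is $(p/n_1)^{2\gamma+o(1)}$, and it doubles the scaling exponent of training from scratch.
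\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

How much should a model be regularized if it is going to be fine-tuned? Hedges \cite{hedges} studied this question for ridge regression followed by L2-SP fine-tuning, which penalizes distance from the pretrained parameters \cite{li,dar}. With isotropic inputs the answer depends on the alignment $\rho$ of the two tasks. The transfer-optimal penalty $\tau_0^*$ exceeds the source-optimal penalty $\tau_S^*$ when $0<\rho<1$ and falls below it when $\rho>1$. The neural network experiments in that paper behaved differently. Transfer always preferred more weight decay, by up to three orders of magnitude, and Hedges suggested that feature learning might be responsible. For language models, stronger pretraining weight decay \cite{han} and less pretraining \cite{springer,hernandez} have likewise been reported to improve fine-tuned performance.

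We identify a mechanism that produces these effects and has no counterpart in ridge regression. A network must spend weight norm on every feature it represents. If the source task has a heavy tail of weak features, an accurate network has a large squared norm $M$, spread over many directions. By moving slightly, those neurons can fit $n_1$ bounded labels at a squared distance of about $n_1/(pM)$ from the checkpoint. Learning a new feature costs a constant distance. Once $M\gg n_1/p$, memorizing is cheaper, and L2-SP selects it. Weight decay removes the weak features and closes this route, at the price of discarding part of what the tasks share.

Several recent theories address how pretraining should be tuned. In linear regression with a shared regressor and power-law covariances, Shabanzadeh, Wu, and Mondelli \cite{shab} find a regime in which a penalty chosen from source information alone is rate-optimal for transfer. Springer et al.\ \cite{springer} analyze how overtraining increases forgetting in two-layer linear networks. Weight scale is studied in \cite{lippl,anguita}, mainly through diagonal linear networks, and representation size for linear probing in \cite{njaradi}. In nonlinear models, pretraining is known to delay SGD for single-index targets \cite{nwemadji} and two-unit ReLU networks \cite{zhao}, while Boursier and Flammarion \cite{boursier} give a two-timescale procedure that provably learns a new ReLU feature. To our knowledge, no earlier work derives the transfer-optimal weight decay of a nonlinear network, or shows that source accuracy itself forces the global optimum of fine-tuning to fail.

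Parts of our mechanism are known in other settings. Large weights lead to lazy training \cite{chizat}, and Montanari and Zhong \cite{mz} showed that the tangent kernel of a random network carries a self-induced ridge penalty. Memorization by one gradient-like step is due to Daniely \cite{daniely} and Bubeck et al.\ \cite{bubeck}, and the latter also study the weight needed to memorize. Our upper bounds combine the optimistic rates of \cite{sst} with a source-condition argument in the style of \cite{burger}. We apply these ideas to trained checkpoints, without linearizing the estimator.

\subsection{Setup and Overview of Results}

Task~0 is a sum of orthogonal nonlinear features with power-law strengths, as in recent models of neural scaling laws \cite{ren,benarous}. Task~1 rescales the strongest feature and rotates it toward a new direction. Both layers of the network are trained in both stages, on finite samples.

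Theorem~\ref{frozen} shows that accurate checkpoints cannot learn the new direction when $\gamma<1$. Theorem~\ref{phase} applies this to weight decay and locates a phase transition at $\gamma=1$, whatever the alignment and noise levels. Theorem~\ref{law} gives matching upper and lower bounds on the transfer risk, and Corollary~\ref{optimal} reads off the optimal weight decay. Section~\ref{sec:prelim} defines the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} discusses them. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

A \emph{network} is a sequence $\Theta=(a_l,w_l)_{l\ge1}$ of neurons in $\R\times\R^p$, finitely many of which are nonzero. Its function and its \emph{mass} are
\[
f_\Theta(x)=\sum_l a_l(w_l\cdot x)_+,\qquad M(\Theta)=\tfrac12|\Theta|^2=\tfrac12\sum_l(a_l^2+|w_l|^2).
\]
It is \emph{balanced} if $|a_l|=|w_l|$ for all $l$. We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(N(0,I_p))$.

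Let $K=\lfloor p/8\rfloor$, let $v_1,v_1',\dots,v_K,v_K'$ be orthonormal, and fix $\gamma>1/2$. The source function is
\[
f_0=\sum_{j\le K}j^{-\gamma}\phi_j,\qquad \phi_j(x)=|v_j\cdot x|-|v_j'\cdot x|.
\]
Each feature $\phi_j$ is computed by four neurons. Let $u,u'$ be a uniformly random orthonormal pair, orthogonal to all $v_j,v_j'$ and independent of the source data. Fix $\beta\ne0$ and $\omega\in(0,\pi/2]$, and put $\tilde v=v_1\cos\omega+u\sin\omega$ and $\tilde v'=v_1'\cos\omega+u'\sin\omega$. The target function is
\[
f_1=f_0-\phi_1+\beta\tilde\phi,\qquad \tilde\phi(x)=|\tilde v\cdot x|-|\tilde v'\cdot x|.
\]
If $\kappa(t)$ denotes the correlation of $|G|$ and $|G'|$ for standard normals with correlation $t$, the alignment is
\[
\rho=\frac{\langle f_0,f_1\rangle}{\|f_0\|^2}=1+\frac{\beta\kappa(\cos\omega)-1}{\sum_{j\le K}j^{-2\gamma}},
\]
which can take any real value. Task~$i$ supplies $n_i$ independent samples with $x\sim N(0,I_p)$ and $y=f_i(x)+\epsilon$, where $\epsilon\sim N(0,\sigma_i^2)$ and $\sigma_i\ge0$ is fixed.

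The estimators are global minimizers:
\begin{align*}
\hat\Theta_0(\tau_0)&\in\arg\min_\Theta\ \frac1{2n_0}\sum_{\text{Task }0}(y-f_\Theta(x))^2+\frac{\tau_0}2|\Theta|^2,\\
\hat\Theta_1(\tau_1\mid\Theta_0)&\in\arg\min_\Theta\ \frac1{2n_1}\sum_{\text{Task }1}(y-f_\Theta(x))^2+\frac{\tau_1}2|\Theta-\Theta_0|^2.
\end{align*}
For $\tau_1=0$ we take an interpolator closest to the anchor $\Theta_0$. By Carath\'eodory's theorem, $n_i+1$ neurons beyond those of the anchor suffice, so minimizers exist. Our results hold for any measurable choice among them. Rescaling $(a,w)\mapsto(ca,w/c)$ shows that $\hat\Theta_0(\tau_0)$ is balanced. We always allow the target penalty to be tuned by an oracle:
\[
R(\Theta_0)=\inf_{\tau_1\ge0}\|f_{\hat\Theta_1(\tau_1\mid\Theta_0)}-f_1\|^2,\qquad R^{TL}(\tau_0)=R(\hat\Theta_0(\tau_0)),\qquad R^S=R(0).
\]
Thus $R^S$ is the risk of training from scratch.

We let $p\to\infty$ with $N_i:=n_i/p\sim p^{\xi_i}$ for fixed $\xi_0,\xi_1>0$. When $\gamma<1$ we assume $\xi_1<(1-\gamma)/2$. Source weight decay is tuned on the grid $\mathcal T$ of powers of two in $[N_0^{-1/2}\log^2p,\,1]$, whose lower end is the noise level up to logarithms. On this grid, $\tau_S^*$ minimizes the source risk $\|f_{\hat\Theta_0(\tau_0)}-f_0\|^2$ and $\tau_0^*$ minimizes $R^{TL}(\tau_0)$.

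An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(p^{-c})$ for some $c>0$. We write $X\preceq Y$ if, for every $\eta>0$, $X\le p^\eta Y$ w.h.p., and $X\approx Y$ if also $Y\preceq X$. Constants may depend on $\gamma,\beta,\omega,\sigma_i,\xi_i$ but not on the grid point. Since $|\mathcal T|=O(\log p)$, all bounds hold simultaneously on $\mathcal T$.

\section{Mathematical Results}\label{sec:main}

\subsection{Accurate Checkpoints Do Not Learn New Features}

Our first result makes no assumption about the training algorithm. It also allows the checkpoint to be rescaled, which is the natural remedy for the scale mismatch of the linear theory.

\begin{theorem}\label{frozen}
Let $\gamma<1$ and $\Gamma=4+2/(1-\gamma)$, and fix $\lambda,C_0>0$. Let $\Theta_0$ be any balanced network, independent of $u,u'$ and the target sample, with
\[
M(\Theta_0)\le C_0p\qquad\text{and}\qquad\|f_{\Theta_0}-\lambda f_0\|^2\le N_1^{-\Gamma}.
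\]
Then $\sup_{\tau_1\ge0}|\hat\Theta_1(\tau_1\mid\Theta_0)-\Theta_0|^2\preceq N_1^{-1/2}$, and w.h.p.
\[
R(\Theta_0)\ge\tfrac14\beta^2\sin^4\omega.
\]
\end{theorem}

The theorem covers the balanced network that computes $f_0$ exactly, even though $f_1-f_0$ has only eight neurons. At $\tau_1=0$ fine-tuning reaches zero training error while moving a vanishing distance. The next result shows when ordinary tuning leads into this situation.

\begin{theorem}\label{phase}
The following hold for all $\beta,\omega,\sigma_0,\sigma_1$, and hence for every alignment.
\begin{enumerate}
\item[(i)] If $\gamma\ge1$, then $R^{TL}(\tau_S^*)\preceq N_0^{-1/2}+N_1^{-1/2}$.
\item[(ii)] If $\gamma<1$ and $\xi_0<\frac{2\gamma}{1-\gamma}\xi_1$, then $R^{TL}(\tau_S^*)\to0$ in probability.
\item[(iii)] If $\gamma<1$ and $\xi_0\ge C_\gamma\xi_1$, where $C_\gamma$ depends only on $\gamma$, then w.h.p.
\[
R^{TL}(\tau_S^*)\ge\tfrac14\beta^2\sin^4\omega\qquad\text{and}\qquad\tau_0^*\ge N_1\tau_S^*,
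\]
whereas $R^{TL}(\tau_0^*)\preceq N_1^{-\frac{2\gamma-1}{3\gamma-1}}$ and $R^S\preceq N_1^{-\frac{2\gamma-1}{2\gamma}}$.
\end{enumerate}
\end{theorem}

The boundary $\gamma=1$ is the point below which the mass of the source function grows polynomially in $p$. Parts (ii) and (iii) together show that additional source data can turn a successful pipeline into a failing one, even when the source model is optimally tuned at each sample size.

\subsection{The Transfer-Optimal Weight Decay}

For noiseless target labels and a mild change of feature we can determine the whole tradeoff. The source labels may still be noisy.

\begin{theorem}\label{law}
There is an absolute constant $c_0>0$ such that the following holds. Let $\gamma<1$, $\xi_0\ge C_\gamma\xi_1$, $\sigma_1=0$ and $|\beta-1|+\omega\le c_0$. Then $R^S\approx N_1^{1-2\gamma}$, and for all $\tau_0\in\mathcal T$,
\[
R^{TL}(\tau_0)\ \approx\ \min\Big\{\tau_0^{2-1/\gamma},\,N_1^{1-2\gamma}\Big\}+\min\Big\{1,\,\Big(\frac{\tau_0^{1-1/\gamma}}{N_1}\Big)^2\Big\}.
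\]
\end{theorem}

The first term is the energy of the shared features that weight decay discards and fine-tuning does not relearn. The second is the loss from memorization, and $\tau_0^{1-1/\gamma}$ is the mass of the checkpoint. The terms balance when the checkpoint keeps about $N_1^2$ features.

\begin{cor}\label{optimal}
Under the assumptions of Theorem~\ref{law},
\[
\tau_0^*\approx N_1^{-2\gamma},\qquad R^{TL}(\tau_0^*)\approx N_1^{-2(2\gamma-1)}\approx(R^S)^2,\qquad R^{TL}(\tau_S^*)\approx1.
\]
\end{cor}

For example, at $\gamma=3/4$ the transfer-optimal, from-scratch and source-optimal risks scale as $N_1^{-1}$, $N_1^{-1/2}$ and $1$. The hypotheses allow $\rho<1$, $\rho=1$ and $\rho>1$. The exponent of $\tau_0^*$ depends on the target sample size and not on $n_0$, $\sigma_0$ or $\rho$. In isotropic ridge regression these dependencies are reversed \cite{hedges}.

\section{Conclusion}\label{sec:conc}

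In a linear model the checkpoint only fixes the center of the fine-tuning penalty. In a ReLU network it also determines which changes of function are cheap. For heavy-tailed source tasks we have shown that high accuracy makes memorization cheaper than learning a feature, and we have found the weight decay that best resolves this conflict.

\subsection{Practical Implications}

In this model, selecting a checkpoint by source validation loss can be worse than not pretraining. Smaller target samples call for stronger source weight decay, and the ratio $pM/n_1$ indicates when a checkpoint has become too large. These conclusions agree in direction with the experiments in \cite{hedges,han,springer}. We ran no experiments, and do not claim that this mechanism is the only one at work there.

\subsection{Scope and Future Directions}

We treat global minimizers, Gaussian inputs and orthogonal features, and our rates ignore factors $p^{o(1)}$. Fine-tuning by gradient descent, and methods that freeze pretrained neurons, are not covered. The constants $\Gamma$ and $C_\gamma$ are not optimized. The exact exponents for noisy targets and large shifts remain open. So does the question of whether some other balanced checkpoint can beat the best weight-decay checkpoint.

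\begin{thebibliography}{99}\small
\bibitem{anguita} N.~Anguita et al. A theory of how pretraining shapes inductive bias in fine-tuning. arXiv:2602.20062, 2026.
\bibitem{benarous} G.~Ben Arous, M.~A. Erdogdu, N.~M. Vural, D.~Wu. Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. arXiv:2508.03688, 2025.
\bibitem{boursier} E.~Boursier, N.~Flammarion. Two-timescale fine-tuning provably learns new features for two-layer ReLU networks. arXiv:2609.34667, 2026.
\bibitem{bubeck} S.~Bubeck, R.~Eldan, Y.~T. Lee, D.~Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
\bibitem{burger} M.~Burger, S.~Osher. Convergence rates of convex variational regularization. \emph{Inverse Problems} 20, 2004.
\bibitem{chizat} L.~Chizat, E.~Oyallon, F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
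\bibitem{daniely} A.~Daniely. Memorizing Gaussians with no over-parameterization via gradient descent on neural networks. Preprint, 2020.
\bibitem{dar} Y.~Dar, D.~LeJeune, R.~G. Baraniuk. The common intuition to transfer learning can win or lose: case studies for linear regression. \emph{SIAM J. Math. Data Sci.}, 2024.
\bibitem{han} T.~Han, S.~Bordt, H.~Zhang, S.~Kakade. Weight decay improves language model plasticity. arXiv:2602.11137, 2026.
\bibitem{hedges} C.~E. Hedges. Source-optimal training is transfer-suboptimal. arXiv:2511.08401, 2025.
\bibitem{hernandez} D.~Hernandez, J.~Kaplan, T.~Henighan, S.~McCandlish. Scaling laws for transfer. arXiv:2102.01293, 2021.
\bibitem{lt} M.~Ledoux, M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{li} X.~Li, Y.~Grandvalet, F.~Davoine. Explicit inductive bias for transfer learning with convolutional networks. \emph{ICML}, 2018.
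\bibitem{lippl} S.~Lippl, J.~Lindsey. Inductive biases of multi-task learning and finetuning: multiple regimes of feature reuse. \emph{NeurIPS}, 2024.
\bibitem{mz} A.~Montanari, Y.~Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. \emph{Ann. Statist.} 50, 2022.
\bibitem{njaradi} V.~Njaradi et al. Optimal representation size: high-dimensional analysis of pretraining and linear probing. arXiv:2605.20105, 2026.
\bibitem{nwemadji} G.~Nwemadji, B.~Loureiro, J.~Barbier. When pre-training hurts LoRA fine-tuning: a dynamical analysis via single-index models. arXiv:2602.02855, 2026.
\bibitem{ren} Y.~Ren, E.~Nichani, D.~Wu, J.~D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.
\bibitem{shab} Y.~Shabanzadeh, D.~Wu, M.~Mondelli. Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337, 2026.
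\bibitem{springer} J.~M. Springer et al. Overtrained language models are harder to fine-tune. arXiv:2503.19206, 2025.
\bibitem{sst} N.~Srebro, K.~Sridharan, A.~Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010. Full version: arXiv:1009.3896.
\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{zhao} R.~Zhao et al. Rare gate disagreements can limit plasticity: when gradient flow mispredicts finite-batch SGD. arXiv:2610.11475, 2026.
\end{thebibliography}

\appendix
\section{Detailed Proofs}

We write $\bar w=w/|w|$, use $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for empirical averages, and let $s_i$ be independent uniform signs. Besides standard Gaussian and binomial concentration, we use three published results.
\begin{itemize}
\item \emph{Contraction} \cite[Theorem 4.12]{lt}. If $F$ is convex and increasing and the $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$, then $\E F(\frac12\sup_{t\in T}|\sum s_i\varphi_i(t_i)|)\le\E F(\sup_{t\in T}|\sum s_it_i|)$ for bounded $T\subset\R^n$.
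\item \emph{Optimistic rate} \cite[Theorem 1, with squared loss]{sst}. Let $\mathcal H$ be a class of functions bounded by $b$, and let $\mathcal R_n=\sup_{x_1,\dots,x_n}\E\sup_{h\in\mathcal H}|\frac1n\sum s_ih(x_i)|$. With probability $1-\delta$ over an i.i.d.\ sample, all $h\in\mathcal H$ satisfy $(\E h^2)^{1/2}\le\|h\|_n+C(\mathcal R_n\log^{3/2}n+b\sqrt{\log(1/\delta)/n})$.
\item \emph{Matrix Chernoff} \cite[Theorem 1.1]{tropp}. Consider a sum of independent positive semidefinite $n\times n$ matrices of norm at most $b$, whose mean has least eigenvalue at least $\mu$. Its least eigenvalue is at least $\mu/2$ with probability $1-ne^{-\mu/(8b)}$.
\end{itemize}

\subsection{Reading Neurons from the Function}

Expand $|t|=\sum_qc_qH_q(t)$ in orthonormal Hermite polynomials. The odd coefficients vanish, and for even $q\ge2$ we have $|c_q|=\sqrt{2/\pi}\,(q-3)!!/\sqrt{q!}\asymp q^{-5/4}$. With $\nu=1-2/\pi$ we have $\kappa(t)=\nu^{-1}\sum_{q\ge2}c_q^2t^q$, so $0\le\kappa(t)\le t^2$ and $\kappa(\pm1)=1$. For a unit vector $v$ and even $q\ge2$, define $\ell_{v,q}(f)=\frac2{c_q}\langle f,H_q(v\cdot x)\rangle$. Then
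\begin{equation}\label{ell}
\ell_{v,q}(f_\Theta)=\sum_la_l|w_l|(\bar w_l\cdot v)^q.
\end{equation}
The functional $\sum_{j=2}^k\ell_{v_j,2}$ has norm $O(\sqrt k)$, is at most $M(\Theta)$ at $f_\Theta$, and equals $2\sum_{j=2}^kj^{-\gamma}\ge k^{1-\gamma}$ at $f_1$. Hence for $2\le k\le K$,
\begin{equation}\label{tail}
M(\Theta)\le\tfrac12k^{1-\gamma}\quad\Longrightarrow\quad\|f_\Theta-f_1\|^2\ge ck^{1-2\gamma}.
\end{equation}

For a symmetric matrix $S$, put $\Psi_S(a,w)=a\,w^\top Sw/|w|$, with value $0$ at $w=0$. By \eqref{ell} and diagonalization, $\ell_S(f_\Theta):=\sum_l\Psi_S(a_l,w_l)$ is a linear functional of $f_\Theta$ of norm $2\sqrt\pi\|S\|_F$. The gradient is
\begin{equation}\label{grad}
\nabla\Psi_S(a,w)=\big(|w|\,\bar w^\top S\bar w,\ \ a\,(2S\bar w-(\bar w^\top S\bar w)\bar w)\big),
\end{equation}
and we set $\nabla\Psi_S(0,0)=0$. Write $\nabla\Psi_S(\Theta)$ for the sequence of these gradients. If all neurons of $\Theta^\circ$ satisfy $|a_l^\circ|\le2|w_l^\circ|$, then for every $\Theta$,
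\begin{equation}\label{taylor}
\big|\ell_S(f_\Theta-f_{\Theta^\circ})-\nabla\Psi_S(\Theta^\circ)\cdot(\Theta-\Theta^\circ)\big|\le C\|S\|_\op|\Theta-\Theta^\circ|^2
\end{equation}
with $C$ absolute. It suffices to check this for one pair of neurons $z,z^\circ$. If $z^\circ=0$, use $|\Psi_S(z)|\le\|S\|_\op|z|^2$. Otherwise assume $|w^\circ|=1$ by homogeneity. If $|z-z^\circ|\le1/2$, the Hessian is $O(\|S\|_\op)$ on the segment between them. If $|z-z^\circ|>1/2$, each term separately is $O(\|S\|_\op|z-z^\circ|^2)$.

\subsection{An Oracle Inequality for L2-SP Networks}

In this subsection the sample comes from either task. It has size $n=Np$, regression function $f$ and noise level $\sigma$.

\begin{lemma}\label{uniform}
Fix a network $\Theta^\circ$ and a constant $C_1$. Let $M=1+M(\Theta^\circ)$ and $V(r)=r\sqrt M+r^2$. W.h.p., for all $r\in[p^{-C_1},p^{C_1}]$ and all $h=f_\Theta-f_{\Theta^\circ}$ with $|\Theta-\Theta^\circ|\le r$,
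\[
\|h\|\le\|h\|_n+V(r)N^{-1/2}\log^2p,\qquad|\langle\epsilon,h\rangle_n|\le\sigma V(r)N^{-1/2}\log p.
\]
\end{lemma}

\begin{proof}
Fix $r$ and write
\[
h(x)=\sum_l(a_l-a_l^\circ)(w_l\cdot x)_++\sum_la_l^\circ\big[(w_l\cdot x)_+-(w_l^\circ\cdot x)_+\big].
\]
Cauchy--Schwarz gives $|h(x)|\le CV(r)|x|$ and $\|h\|\le CV(r)$. We claim that $\mathcal R_n\le CV(r)N^{-1/2}$ on the ball $|x|^2\le2p$. For the first sum this follows from contraction, since $\sum|a_l-a_l^\circ||w_l|\le CV(r)$. For the second, consider the $l$ with $a_l^\circ\ne0$ and let
\[
Z_l(t)=\sup_{|w-w_l^\circ|\le t}\Big|\frac1n\sum_is_i\big[(w\cdot x_i)_+-(w_l^\circ\cdot x_i)_+\big]\Big|.
\]
Contraction gives $(\E Z_l(t)^4)^{1/4}\le CtN^{-1/2}$. Put $t_l=r|a_l^\circ|/|\Theta^\circ|$ and $U_l=\sup_{t\ge t_l}Z_l(t)\,t_l^{1/2}t^{-3/2}$. Summing over dyadic ranges of $t$ gives $\E U_l^4\le CN^{-2}$. The numbers $r_l=\max\{t_l,|w_l-w_l^\circ|\}$ satisfy $\sum r_l^2\le2r^2$, so H\"older's inequality yields
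\[
\sum_l|a_l^\circ|Z_l(r_l)\le\Big(\frac{|\Theta^\circ|}r\Big)^{1/2}\sum_l|a_l^\circ|^{1/2}U_lr_l^{3/2}\le Cr|\Theta^\circ|^{1/2}\Big(\sum_l|a_l^\circ|^2U_l^4\Big)^{1/4}.
\]
The right side does not depend on $\Theta$ and has mean at most $Cr|\Theta^\circ|N^{-1/2}$. This proves the claim.

W.h.p.\ all samples lie in the ball, and its complement contributes at most $V(r)^2e^{-cp}$ to $\|h\|^2$. The optimistic rate, with $b=CV(r)\sqrt p$ and $\delta=1/p$, gives the first bound. Given the inputs, $\sup_h|\langle\epsilon,h\rangle_n|$ has mean at most $C\sigma\mathcal R_n\sqrt{\log n}$ and is $(b/\sqrt n)$-Lipschitz in $\epsilon$. Gaussian concentration gives the second bound. Both bounds have a factor $\sqrt{\log p}$ to spare, so a union bound over dyadic $r$ finishes the proof.
\end{proof}

\begin{lemma}\label{oracle}
Fix an anchor $\Theta_0$ and a network $\Theta^\circ$. Let $M=1+M(\Theta^\circ)$ and $D=\|f_{\Theta^\circ}-f\|^2$. Suppose that $B=O(1)$ and that for all $\Theta$,
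\begin{equation}\label{H}
\tfrac12|\Theta-\Theta_0|^2-\tfrac12|\Theta^\circ-\Theta_0|^2\ge\tfrac18|\Theta-\Theta^\circ|^2-A-B\|f_\Theta-f_{\Theta^\circ}\|.
\end{equation}
Suppose also that $\tau\ge64\sigma N^{-1/2}\log p$ and that $M,|\Theta_0|,A,1/A,1/\tau$ are polynomially bounded in $p$. Put
\[
\mathcal E=D+\tau A+\tau^2B^2+\frac{M(\sigma+\tau B)^2}{N\tau}.
\]
Then the minimizer $\hat\Theta$ with anchor $\Theta_0$ and penalty $\tau$ satisfies
\[
\tau|\hat\Theta-\Theta^\circ|^2\preceq\mathcal E,\qquad\|f_{\hat\Theta}-f\|^2\preceq\mathcal E\Big(1+\frac M{N\tau}+\frac{\mathcal E}{N\tau^2}\Big).
\]
Condition \eqref{H} always holds with $B=0$ and any $A\ge|\Theta^\circ-\Theta_0|^2$.
\end{lemma}

\begin{proof}
The last statement follows by expanding the square. Let $h=f_{\hat\Theta}-f_{\Theta^\circ}$ and $r^2=|\hat\Theta-\Theta^\circ|^2+A$. Comparing the objective at $\hat\Theta$ and $\Theta_0$ shows that $r$ is polynomially bounded w.h.p. Now compare it at $\hat\Theta$ and $\Theta^\circ$, and use \eqref{H} and Lemma~\ref{uniform}:
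\[
\tfrac14\|h\|_n^2+\tfrac\tau8r^2\le\|f_{\Theta^\circ}-f\|_n^2+2\tau A+\tau B\|h\|_n+\zeta(r\sqrt M+r^2),
\]
where $\zeta=N^{-1/2}(\sigma\log p+\tau B\log^2p)\le\tau/32$ for large $p$. We have $\zeta r\sqrt M\le\tau r^2/32+8\zeta^2M/\tau$ and $\tau B\|h\|_n\le\|h\|_n^2/8+2\tau^2B^2$. Markov's inequality gives $\|f_{\Theta^\circ}-f\|_n^2\preceq D$. Hence $\|h\|_n^2+\tau r^2\preceq\mathcal E$. Finally, Lemma~\ref{uniform} gives $\|h\|^2\preceq\|h\|_n^2+(r^2M+r^4)/N$.
\end{proof}

\begin{lemma}\label{rates}
(a) For $\tau\in\mathcal T$ let $k=\min\{K,\lceil\tau^{-1/\gamma}\rceil\}$ and $m_k=\sum_{j\le k}j^{-\gamma}$. Then
\[
M(\hat\Theta_0(\tau))\preceq m_k,\qquad\|f_{\hat\Theta_0(\tau)}-f_0\|^2\preceq\tau m_k.
\]
The same bounds hold for training from scratch on Task~1 with $N_1^{-1/2}\log^2p\le\tau\le1$.

(b) If $\Theta_0$ is fixed, $M(\Theta_0)\le N_1$ and $D=\|f_{\Theta_0}-f_0\|^2\le1$, then $R(\Theta_0)\preceq D+\sqrt{(1+M(\Theta_0))/N_1}$.
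\end{lemma}

\begin{proof}
Apply Lemma~\ref{oracle} with $B=0$. For (a), let $\Theta^\circ$ be the balanced network of the first $k$ features. Then $M,A\asymp m_k$ and $D\le C\tau m_k\le C$. Since $1/N\le\tau^2$, we get $\mathcal E\le C\tau m_k$, and the factor multiplying $\mathcal E$ is bounded. For (b), let $\Theta^\circ$ be $\Theta_0$ together with eight new neurons computing $f_1-f_0$. Then $A\asymp1$, and we take $\tau_1=\sqrt{M/N_1}\log^2p$.
\end{proof}

Note that $m_k\preceq1$ for $\gamma\ge1$. For $\gamma<1$ we have $m_k\asymp k^{1-\gamma}\le\sqrt p$ and $\tau m_k\le C\tau^{2-1/\gamma}$.

\subsection{The Cost of Memorization}

In this subsection $\gamma<1$, $n=n_1\le p^{5/4}$ and $N=N_1$. All our lower bounds use the following observation. If $\Theta'$ interpolates the target sample, then
\begin{equation}\label{compare}
|\hat\Theta_1(\tau_1\mid\Theta_0)-\Theta_0|\le|\Theta'-\Theta_0|\qquad\text{for every }\tau_1\ge0.
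\end{equation}
We first interpolate with new neurons, and then more cheaply with pretrained ones.

\begin{lemma}\label{new}
W.h.p., for every $e\in\R^n$ there is a network with $f_\Theta(x_i)=e_i$ for all $i$ and
\[
M(\Theta)\le C\min\big\{\sqrt N\max_i|e_i|,\ N\sqrt{\log p}\,\|e\|_n\big\}.
\]
\end{lemma}

\begin{proof}
W.h.p.\ the data matrix has squared operator norm at most $Cn$, $p/2\le|x_i|^2\le2p$, and $|x_i\cdot x_j|\le C\sqrt{p\log p}$ for $i\ne j$. We also claim that w.h.p.
\begin{equation}\label{gram}
\Big\|\sum_i\alpha_ix_ix_i^\top\Big\|_F^2\ge cp^2|\alpha|^2\qquad\text{for all }\alpha\in\R^n.
\end{equation}
Let $G$ consist of the first $\lfloor p/2\rfloor$ columns of the data matrix, and let $D_l$ be the diagonal matrices formed from the other columns. The left side is at least $\alpha^\top(\sum_lD_lGG^\top D_l\mathbf 1\{\|D_l\|_\op\le\log p\})\alpha$. Condition on a typical $G$. The summands are independent, have norm at most $Cn\log^2p$, and have diagonal means with entries at least $p/8$. Matrix Chernoff gives \eqref{gram}.

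Apply the bipolar theorem to the convex hull of the vectors $\pm((w\cdot x_i)_+)_i$ with $|w|\le1$. It then suffices to show that every $\alpha\neq0$ with
\begin{equation}\label{polar}
\Big|\sum_i\alpha_i(w\cdot x_i)_+\Big|\le|w|\qquad\text{for all }w
\end{equation}
satisfies $|\alpha|_1\le C\sqrt N$ and $|\alpha|\le C\sqrt{N\log p/p}$.

Averaging \eqref{polar} over $w\sim N(0,W^\top W)$ gives $\big|\sum\alpha_i|Wx_i|\big|\le\sqrt{2\pi}\|W\|_F$ for every matrix $W$. Put $t=p^{3/2}|\alpha|_1^{-1/2}$. By \eqref{gram} there is a symmetric $T$ with $x_i^\top Tx_i=t\sgn(\alpha_i)|\alpha_i|^{1/2}$ and $\|T\|_F\le C\sqrt p$. The numbers $r_i=|(I+T)x_i|+|(I-T)x_i|$ satisfy $\sum r_i^2\le Cnp$. Taking $W=I\pm T$ and using H\"older's inequality,
\[
C\sqrt p\ge\sum_i\alpha_i\big(|(I+T)x_i|-|(I-T)x_i|\big)=4t\sum_i\frac{|\alpha_i|^{3/2}}{r_i}\ge\frac{4t|\alpha|_1^{3/2}}{(\sum r_i^2)^{1/2}}\ge\frac{cp|\alpha|_1}{\sqrt n}.
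\]
Thus $|\alpha|_1\le C\sqrt N$.

Next let $\alpha^+$ be the positive part of $\alpha$ and $w=p^{-1}\sum s_i\alpha_i^+x_i$. Then $\E_s|w|\le C|\alpha^+|/\sqrt p$, and $\E_s|w\cdot x_i|$ is within $C|\alpha^+|\sqrt{\log p/p}$ of $\alpha_i^+|x_i|^2/p$. By \eqref{polar}, $\sum\alpha_i|w\cdot x_i|\le2|w|$. Taking expectations gives $|\alpha^+|\le C(1+|\alpha|_1)\sqrt{\log p/p}$. The same argument applies to $-\alpha$.
\end{proof}

Condition on $u,u'$, and let $\Pi$ be the projection onto the span of $u,u'$ and all $v_j,v_j'$.

\begin{lemma}\label{old}
Fix a network $\Theta$, a set $J\subset\{1,\dots,K\}$ of size $k$, and labels $e_i=e(\Pi x_i,\epsilon_i)$ for a fixed function with $|e|\le Y$. Suppose that for each $j\in J$, after replacing $v_j$ by $-v_j$ if necessary, $\Theta$ has a set $I_j$ of balanced neurons with
\[
a_l>0,\qquad|\bar w_l-v_j|\le\vartheta\le\tfrac12,\qquad\mu_j:=\sum_{l\in I_j}a_l^2\ge\mu.
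\]
(a) There is a network $\Theta'$ with $f_{\Theta'}(x_i)=f_\Theta(x_i)+e_i$ for all $i$ and
\[
|\Theta'-\Theta|^2\preceq\frac{Y^2N^{3/2}}{k\mu}+YN(k^{-1/2}+\vartheta).
\]
(b) Suppose also that $\vartheta=0$, and that for each $j\in J$ there is a set of balanced neurons with $a_l<0$, direction $v_j'$ and the same mass $\mu_j$. Then one can achieve
\[
|\Theta'-\Theta|^2\preceq\frac{Y^2N}{k\mu}+\frac{YN}{\sqrt k}.
\]
In both cases only the listed neurons and previously zero neurons change.
\end{lemma}

\begin{proof}
(a) Let $p'\ge p/2$ be the rank of $I-\Pi$. The vectors $q_i=(I-\Pi)x_i$ are independent of the $\sigma$-field $\mathcal F$ generated by all $(\Pi x_i,\epsilon_i)$. Put
\[
g_{ij}=v_j\cdot x_i,\qquad b_i=\frac{2e_i}{k\mu},\qquad d_j=\frac1{p'}\sum_ib_i\sgn(g_{ij})q_i,\qquad\delta=\frac{Y\sqrt N}{k\mu}.
\]
For $l\in I_j$, add $(\mu/\mu_j)|a_l|d_j$ to $w_l$. Since $\E|d_j|^2\le8\delta^2$, the squared distance moved is $\preceq k\mu\delta^2=Y^2N/(k\mu)$.

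Fix $i$ and write $g_j=g_{ij}$. The estimates below fail with superpolynomially small probability, so they hold for all $i$ at once. We have
\[
d_j\cdot x_i=b\sgn(g_j)+z_j,\qquad b=\frac{b_i|q_i|^2}{p'},\qquad z_j=\frac1{p'}\sum_{i'\ne i}b_{i'}\sgn(g_{i'j})\,q_{i'}\cdot q_i.
\]
The vector $z$ is independent of $\Pi x_i$. Given $\mathcal F$ and $q_i$, it is centered Gaussian and all its coordinates have the same variance. Its covariance has norm at most $C\delta^2$, because the matrix of independent signs $\sgn(g_{i'j})$ has norm at most $C\sqrt n$. In particular $|b|+\max_j|z_j|\preceq\delta$.

The output at $x_i$ changes by
\begin{equation}\label{response}
\sum_j\sum_{l\in I_j}a_l^2\Big[\Big(\bar w_l\cdot x_i+\frac\mu{\mu_j}d_j\cdot x_i\Big)_+-(\bar w_l\cdot x_i)_+\Big]=\mu\sum_j\mathbf 1\{g_j>0\}(b+z_j)+\sum_j\Delta_j,
\end{equation}
where $\Delta_j$ is the error made in group $j$ by replacing each bracket with $(\mu/\mu_j)(d_j\cdot x_i)\mathbf 1\{g_j>0\}$. Binomial and chi-square concentration give $|\mu b\sum\mathbf 1\{g_j>0\}-e_i|\preceq Y/\sqrt k$. The Gaussian term satisfies $|\mu\sum\mathbf 1\{g_j>0\}z_j|\preceq\mu\delta\sqrt k=Y\sqrt{N/k}$.

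The error in one bracket is at most $(\mu/\mu_j)|d_j\cdot x_i|$, and it vanishes unless $|g_j|\le|d_j\cdot x_i|+|(\bar w_l-v_j)\cdot x_i|$. By Markov's inequality, the neurons with $|(\bar w_l-v_j)\cdot x_i|>\vartheta\log p$ carry at most a fraction $1/p$ of each $\mu_j$. The other neurons contribute only for $\preceq1+k(\delta+\vartheta)$ values of $j$. Hence $\sum|\Delta_j|\preceq\mu\delta(1+k(\delta+\vartheta))$.

Altogether, \eqref{response} differs from $e_i$ by $\preceq Y\sqrt N(k^{-1/2}+\delta+\vartheta)$. We fit this residual with new neurons, using the first bound of Lemma~\ref{new}. This proves (a).

(b) Now take $b_i=e_i/(k\mu)$. Move the negative neurons in the same way, using $g'_{ij}=v_j'\cdot x_i$ and $d_j'=-\frac1{p'}\sum_ib_i\sgn(g'_{ij})q_i$. The joint vector $(z,z')$ has all the properties listed for $z$, and the two linear terms sum to $e_i$ up to an error $\preceq Y\sqrt{N/k}$. It remains to show that the nonlinear errors nearly cancel. Their sum is exactly
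\[
\sum_j\big[\chi_j(g_j,z_j+b\sgn g_j)-\chi_j(g_j',z_j'-b\sgn g_j')\big],\qquad\chi_j(g,y)=(-\mu y\sgn g-\mu_j|g|)_+.
\]
The function $\chi_j$ is $\mu$-Lipschitz in $y$ and vanishes when $|g|\ge|y|$. Setting $b=0$ therefore changes the sum by $\preceq\mu|b|(1+k\delta)\preceq Y(k^{-1}+\delta)$. Given $(z,z')$, the resulting terms are independent and bounded by $\mu|z_j|$ or $\mu|z_j'|$. By Hoeffding's inequality we may replace $\chi_j(g,y)$ by $\bar\chi_j(y)=\E_g\chi_j(g,y)$ with an error $\preceq\mu\delta\sqrt k$.

Given $\mathcal F$ and $q_i$, the variables $z_j$ and $z_j'$ have the same law. So $\sum_j[\bar\chi_j(z_j)-\bar\chi_j(z_j')]$ has conditional mean zero. It is $\mu\sqrt{2k}$-Lipschitz in $(z,z')$, so its absolute value is $\preceq\mu\delta\sqrt k$ by Gaussian concentration. The total residual is $\preceq Y\sqrt{N/k}+Y\delta$, and Lemma~\ref{new} fits it at the stated cost.
\end{proof}

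In our applications the labels are subgaussian at some scale $t$. We truncate them at $Y=t\log p$, which w.h.p.\ changes none of them.

\subsection{Accurate Checkpoints Do Not Learn New Features}

\noindent\textbf{Theorem~\ref{frozen}.} \emph{A balanced checkpoint with mass $O(p)$ and $\|f_{\Theta_0}-\lambda f_0\|^2\le N_1^{-\Gamma}$ moves a squared distance $\preceq N_1^{-1/2}$ during fine-tuning, and w.h.p.\ $R(\Theta_0)\ge\frac14\beta^2\sin^4\omega$.}

\begin{proof}
We first locate neurons near the weak features. Write $N=N_1$ and put
\[
k_0=\lceil N^{2/(1-\gamma)}\rceil,\qquad\vartheta=N^{-3/2},\qquad q=2\lceil\vartheta^{-2}\log^2p\rceil.
\]
Our assumption on $\xi_1$ gives $2k_0\le K$ for large $p$. Since $k_0^{1-2\gamma}\asymp N^{8-\Gamma}$, Bessel's inequality gives
\[
\sum_{j\le K}\big(\ell_{v_j,q}(f_{\Theta_0})-2\lambda j^{-\gamma}\big)^2\le Cq^{5/2}N^{-\Gamma}=o(k_0^{1-2\gamma}).
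\]
So $\ell_{v_j,q}(f_{\Theta_0})\ge\frac32\lambda j^{-\gamma}$ for at least half of the $j\in(k_0,2k_0]$. In \eqref{ell}, neurons farther than $\vartheta$ from both $v_j$ and $-v_j$ contribute at most $C_0pe^{-\log^2p}$. Neurons with $a_l<0$ contribute nonpositive terms. Hence the positive neurons within $\vartheta$ of one of $\pm v_j$ have mass at least $\mu=\frac\lambda2(2k_0)^{-\gamma}$.

Lemma~\ref{old}(a) therefore applies with $k\asymp k_0\ge N^4$ and $k\mu\asymp N^2$. It adds the labels $(f_1-\lambda f_0)(x_i)+\epsilon_i$ at a squared distance $\preceq N^{-1/2}$. The remaining labels $(\lambda f_0-f_{\Theta_0})(x_i)$ have empirical norm $\preceq N^{-\Gamma/2}$ by Markov's inequality. The second bound of Lemma~\ref{new} fits them with further new neurons of mass $\preceq N^{1-\Gamma/2}\le N^{-3}$. We have built an interpolator, and \eqref{compare} gives the first claim.

Take $S=uu^\top$. By \eqref{grad} and balancedness, $|\nabla\Psi_S(\Theta_0)|^2\le C\sum_l(u\cdot w_l)^2$. The mean of this over $u$ is at most $CM(\Theta_0)/p=O(1)$. Also $|\ell_S(f_{\Theta_0})|\le CN^{-\Gamma/2}$, since $\ell_S(f_0)=0$. By \eqref{taylor}, $|\ell_S(f_{\hat\Theta_1})|\preceq N^{-1/4}$ uniformly in $\tau_1$. But $\ell_S(f_1)=2\beta\sin^2\omega$ and $\ell_S$ has norm $2\sqrt\pi$. Hence w.h.p.\ $R(\Theta_0)\ge(\pi^{-1}-o(1))\beta^2\sin^4\omega$.
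\end{proof}

We next describe the weight-decay checkpoint. Given $\tau$, put
\[
\theta_j=(j^{-\gamma}-2\tau/\nu)_+,\qquad g=\sum_{j\le K}\theta_j\phi_j.
\]
Call a balanced network \emph{ideal} if its positive neurons point along the $\pm v_j$, its negative neurons point along the $\pm v_j'$, and each of the four directions with index $j$ carries mass $\theta_j$. An ideal network computes $g$ and has mass $M_g=4\sum\theta_j$.

\begin{lemma}\label{ideal}
Let $\gamma<1$. There are absolute constants $C,c>0$ such that for each $\tau\in\mathcal T$ some ideal network $\bar\Theta$, depending only on the source sample, satisfies
\[
\|f_{\hat\Theta_0(\tau)}-g\|+|\hat\Theta_0(\tau)-\bar\Theta|\preceq\tau^{-C}N_0^{-c}.
\]
\end{lemma}

\begin{proof}
Call a quantity \emph{small} if its absolute value obeys a bound of this form. Smallness is preserved by sums, squares, square roots and multiplication by fixed powers of $1/\tau$. Let $\hat f$ and $\hat M$ be the function and mass of $\hat\Theta_0(\tau)$, and let $h=\hat f-g$. By Lemma~\ref{rates}, $\hat M+M_g\preceq1/\tau$ and $\|h\|\preceq1$. At most $\tau^{-2}$ of the $\theta_j$ are positive.

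Put $\psi=(f_0-g)/\tau=\frac2\nu\sum\psi_j\phi_j$. Here $0\le\psi_j\le1$, and $\psi_j=1$ when $\theta_j>0$. For a unit vector $w$,
\[
\langle\psi,(w\cdot x)_+\rangle=\sum_j\psi_j\big(\kappa(w\cdot v_j)-\kappa(w\cdot v_j')\big)\in[-1,1].
\]
Thus $\langle\psi,\hat f\rangle\le\hat M$ and $\langle\psi,g\rangle=M_g$. Comparing the source objective with its value at a fixed ideal network gives
\[
\tfrac12\|h\|_n^2-\langle f_0-g,h\rangle_n+\tau(\hat M-M_g)\le\langle\epsilon,h\rangle_n.
\]
By Lemma~\ref{uniform}, the right side is small and $\|h\|^2$ exceeds $\|h\|_n^2$ by at most a small amount. The function $f_0-g$ has bounded fourth moment, so symmetrization and contraction give
\[
\E\sup_{|w|=1}\big|\langle f_0-g,(w\cdot x)_+\rangle_n-\langle f_0-g,(w\cdot x)_+\rangle\big|\le CN_0^{-1/2}.
\]
Passing to population quantities, we find that $\frac12\|h\|^2+\tau(\hat M-\langle\psi,\hat f\rangle)$ is small. Both terms are nonnegative. So $\|h\|$ is small, and hence so is $\hat M-M_g$.

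Let $\ell=\sum_{j:\theta_j>0}(\ell_{v_j,4}-\ell_{v_j',4})$. Since $\ell(g)=M_g$, the difference $\hat M-\ell(\hat f)$ is small. If $g=0$ we are done. Otherwise, by \eqref{ell}, a positive neuron contributes to this difference at least
\[
a_l^2\Big(1-\max_{j:\theta_j>0}|\bar w_l\cdot v_j|\Big)=\tfrac12a_l^2\min_{j:\theta_j>0,\,\pm}|\bar w_l\mp v_j|^2.
\]
The same holds for negative neurons with $v_j'$. Rotating each neuron to its nearest such direction therefore changes the parameters, and hence the function, by a small amount.

The coordinates $v_j\cdot x,v_j'\cdot x$ are independent, and $\operatorname{Var}(sG_++t(-G)_+)\ge c(s^2+t^2)$ for standard normal $G$. So the mass in each direction now differs from $\theta_j$ by a small amount. Rescale each group of neurons to mass $\theta_j$, adding a neuron if the group is empty. Changing a mass from $m$ to $\theta$ costs squared distance $2(\sqrt m-\sqrt\theta)^2\le2|m-\theta|$, so the total change is small.
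\end{proof}

For $\gamma<1$ we now fix constants. Let $\tau_{\min}=\min\mathcal T$ and $\Lambda=(\Gamma+1)\gamma/(2\gamma-1)>\Gamma$. By Lemma~\ref{rates}(a), w.h.p.\ Theorem~\ref{frozen} applies to $\hat\Theta_0(\tau)$ for every grid point $\tau\le N_1^{-\Lambda}$. Choose $C_\gamma$ so large that $\xi_0\ge C_\gamma\xi_1$ has two consequences for large $p$:
\begin{itemize}
\item $\tau_{\min}^{2-1/\gamma}\le N_1^{-5\Lambda}$;
\item w.h.p.\ the error in Lemma~\ref{ideal} is at most $N_1^{-3\Lambda}$ for all grid points $\tau\ge N_1^{-2\Lambda}$.
\end{itemize}

\noindent\textbf{Theorem~\ref{phase}.} \emph{Source-optimal transfer is consistent in cases (i) and (ii). In case (iii) it fails, while a polynomially larger weight decay succeeds.}

\begin{proof}
The source risk at $\tau_S^*$ is at most the source risk at $\tau_{\min}$. If $\gamma\ge1$, Lemma~\ref{rates}(a) gives source risk $\preceq N_0^{-1/2}$ and mass $\preceq1$. If $\gamma<1$, it gives source risk $\preceq N_0^{-(2\gamma-1)/(2\gamma)}$ and mass $\preceq N_0^{(1-\gamma)/(2\gamma)}$. In case (ii) this mass is polynomially smaller than $N_1$. Lemma~\ref{rates}(b) now proves (i) and (ii).

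For (iii), we have $\|g-f_0\|\ge c\tau$. So w.h.p.\ every grid point $\tau\ge N_1^{-2\Lambda}$ has source risk at least $cN_1^{-4\Lambda}$, while $\tau_{\min}$ has source risk $\preceq N_1^{-5\Lambda}$. Thus $\tau_S^*<N_1^{-2\Lambda}$, and Theorem~\ref{frozen} gives the lower bound on $R^{TL}(\tau_S^*)$.

At a grid point $\tau_0\asymp N_1^{-\gamma/(3\gamma-1)}$, Lemma~\ref{rates} gives
\[
R^{TL}(\tau_0)\preceq\tau_0^{2-1/\gamma}+\big(\tau_0^{1-1/\gamma}/N_1\big)^{1/2}\asymp N_1^{-(2\gamma-1)/(3\gamma-1)}.
\]
Every grid point up to $N_1^{-\Lambda}$ has transfer risk bounded away from zero, so $\tau_0^*>N_1^{-\Lambda}\ge N_1\tau_S^*$. The bound on $R^S$ is Lemma~\ref{rates}(a) for Task~1 at $\tau=N_1^{-1/2}\log^2p$.
\end{proof}

\subsection{The Transfer-Optimal Weight Decay}

Write $N=N_1$ and $k=\min\{K,\lceil\tau_0^{-1/\gamma}\rceil\}$. Since $K^{1-\gamma}\ge N$ for large $p$, the theorem is equivalent to the following form.

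\medskip
\noindent\textbf{Theorem~\ref{law}.} \emph{$R^S\approx N^{1-2\gamma}$, and $R^{TL}(\tau_0)\approx\max\{k,N\}^{1-2\gamma}+\min\{1,k^{1-\gamma}/N\}^2$.}

\begin{proof}
Let $\Theta_0=\hat\Theta_0(\tau_0)$, and let $\eta>0$ be arbitrarily small. Sending $\tau_1\to\infty$ shows that $R^{TL}(\tau_0)\preceq1$. Together with Theorem~\ref{frozen}, this settles $\tau_0\le N^{-\Lambda}$, where $k^{1-\gamma}\ge N$. Assume from now on that $\tau_0>N^{-\Lambda}$.

\emph{Step 1: discarded features.} Let $\Theta_N$ be the balanced network of the first $\lceil N\rceil$ features of $f_1$. It has mass $O(N^{1-\gamma})$. The remainder $f_1-f_{\Theta_N}$ is a sum of independent centered terms and is subgaussian at scale $N^{1/2-\gamma}$. By Lemma~\ref{new}, some interpolator has mass $\preceq N^{1-\gamma}$. Then \eqref{compare} and Lemma~\ref{rates}(a) give $M(\hat\Theta_1)\preceq\max\{k,N\}^{1-\gamma}$ for all $\tau_1$. If $k\le p^\eta N^2$, we may apply \eqref{tail} at $\lceil p^{\eta'}\max\{k,N\}\rceil\le K$ for any small $\eta'>0$. This gives
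\begin{equation}\label{step1}
\max\{k,N\}^{1-2\gamma}\preceq R^{TL}(\tau_0)\qquad\text{when }k\le p^\eta N^2.
\end{equation}
If $k\le N$, apply Lemma~\ref{oracle} with $\Theta^\circ=\Theta_N$, $B=0$, $A=1+|\Theta_N-\Theta_0|^2\preceq N^{1-\gamma}$ and $\tau_1=N^{-\gamma}$. It gives the matching upper bound $N^{1-2\gamma}$. Both arguments also apply to $\Theta_0=0$. This settles $R^S$ and the case $k\le N$, so assume $k>N$.

\emph{Step 2: the cheapest way to learn the shift.} Condition on the source sample, and take an ideal $\bar\Theta$ with $|\Theta_0-\bar\Theta|\le N^{-2}$. Note that $\theta_1\to1$. For small $c_0$, the implicit function theorem gives $t_1,t_2=1+O(c_0)$ with
\[
t_1t_2=\beta/\theta_1,\qquad t_1(t_1-1)=t_2(t_2-\cos\omega).
\]
Form $\Theta^\circ$ from $\bar\Theta$ by replacing each neuron $(a,\pm|a|v_1)$ with $(t_1a,\pm t_2|a|\tilde v)$, and likewise for $v_1'$. Then $f_{\Theta^\circ}=\beta\tilde\phi+\sum_{j\ge2}\theta_j\phi_j$, and
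\[
M(\Theta^\circ)\le Ck^{1-\gamma},\qquad\|f_{\Theta^\circ}-f_1\|^2\le Ck^{1-2\gamma},\qquad|\Theta^\circ-\bar\Theta|\asymp1.
\]
Let $\tilde u=u\cos\omega-v_1\sin\omega$ and
\[
S_+=\frac{t_1-1}{t_2}\tilde v\tilde v^\top+\frac{\sin\omega}{2t_1}(\tilde v\tilde u^\top+\tilde u\tilde v^\top).
\]
Define $S_-$ in the same way from the primed vectors, and put $S=S_+-S_-$. Substituting into \eqref{grad} and using $v_1=\tilde v\cos\omega-\tilde u\sin\omega$ shows that $\Theta^\circ-\bar\Theta=\nabla\Psi_S(\Theta^\circ)$. For the unmoved neurons both sides vanish. Also $\ell_S(f_1-f_{\Theta^\circ})=0$ and $\|S\|_F=O(c_0)$. Expanding the square and using \eqref{taylor}, we obtain for small $c_0$ and every $\Theta$,
\begin{equation}\label{cert}
\tfrac12|\Theta-\bar\Theta|^2-\tfrac12|\Theta^\circ-\bar\Theta|^2\ge\tfrac14|\Theta-\Theta^\circ|^2+\ell_S(f_\Theta-f_1).
\end{equation}

\emph{Step 3: the upper bound.} Replacing $\bar\Theta$ by $\Theta_0$ changes the left side of \eqref{cert} by at most $\frac18|\Theta-\Theta^\circ|^2+2N^{-4}$. So \eqref{H} holds with $A=2N^{-4}$ and $B=O(1)$. Take $\tau_1=k^{1-\gamma}/N+k^{1/2-\gamma}$ in Lemma~\ref{oracle}. Then $\mathcal E\le C\tau_1^2$ and $M/(N\tau_1)\le C$, so $R^{TL}(\tau_0)\preceq\tau_1^2$. With $R^{TL}(\tau_0)\preceq1$, this is the claimed upper bound.

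\emph{Step 4: the loss from memorization.} If $k\le p^\eta N^2$, then $(k^{1-\gamma}/N)^2\le p^\eta k^{1-2\gamma}$, and \eqref{step1} gives the lower bound up to a factor $p^\eta$. Otherwise set
\[
t=p^{-\eta/4}\min\{1,k^{1-\gamma}/N\},\qquad\Theta^t=\Theta^\circ-t(\Theta^\circ-\bar\Theta).
\]
For small $\eta$ we have $k^{1/2-\gamma}\le t$ and $N^{-2}=o(t)$. The function $f_1-f_{\Theta^\circ}$ is subgaussian at scale $Ck^{1/2-\gamma}$. The function $f_{\Theta^\circ}-f_{\Theta^t}$ is subgaussian at scale $Ct$, because the moved neurons have bounded total mass. Both depend only on $\Pi x$.

For a small constant $c_1$, all $j\in J=\{2,\dots,\lfloor c_1k\rfloor\}$ have $\theta_j\ge k^{-\gamma}$. Apply Lemma~\ref{old}(b) to $\Theta^t$, with $\mu=k^{-\gamma}$ and labels $(f_1-f_{\Theta^t})(x_i)$. It yields an interpolator $\Theta'$ with
\[
|\Theta'-\Theta^t|^2\preceq\frac{t^2N}{k^{1-\gamma}}+\frac{tN}{\sqrt k}\le2tp^{-\eta/4}.
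\]
The differences $\Theta'-\Theta^t$ and $\Theta^t-\bar\Theta$ involve disjoint sets of neurons. So w.h.p.
\[
|\Theta'-\bar\Theta|^2=(1-t)^2|\Theta^\circ-\bar\Theta|^2+o(t)\le|\Theta^\circ-\bar\Theta|^2-ct.
\]
By \eqref{compare}, $|\hat\Theta_1-\bar\Theta|\le|\Theta'-\bar\Theta|+2N^{-2}$ for every $\tau_1$. Then \eqref{cert} forces $\ell_S(f_{\hat\Theta_1}-f_1)\le-ct/4$. Since $\ell_S$ has bounded norm, $R^{TL}(\tau_0)\ge c't^2$. As $t^2\ge k^{1-2\gamma}$ and $\eta$ is arbitrary, the proof is complete.
\end{proof}

\noindent\textbf{Corollary~\ref{optimal}.} \emph{$\tau_0^*\approx N^{-2\gamma}$, $R^{TL}(\tau_0^*)\approx(R^S)^2$, and $R^{TL}(\tau_S^*)\approx1$.}

\begin{proof}
At a grid point $\tau_0\asymp N^{-2\gamma}$, both terms in Theorem~\ref{law} have order $N^{-2(2\gamma-1)}$. If $\tau_0$ is larger by a factor of at least $p^\eta$, the first term is larger by a positive power of $p$. If $\tau_0$ is smaller by such a factor, the same is true of the second term. This locates $\tau_0^*$ and gives its risk. The last claim follows from Theorem~\ref{phase}(iii) and the bound $R^{TL}\preceq1$.
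\end{proof}

\end{document}
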